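# The Price of Efficient Query Generation in Constraint Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactive constraint acquisition has two costs: the number of queries and the time spent generating them. We ask whether a language that can be learned with few queries can also be learned with few queries in polynomial time. The answer is negative. Networks on $n$ variables over $\{\neq,\ x+y=z\}$ can be learned with $O(n^2\log n)$ queries, but no polynomial-time learner uses $O(n^{3-\varepsilon})$ queries unless NP = RP. Under the Exponential Time Hypothesis, the gap for languages of arity $r$ can be as wide as $n\log n$ against $n^{r-\varepsilon}$, although $O(n^r)$ queries trivially suffice. If random 3-SAT formulas are hard to refute, arbitrarily large polynomial gaps occur on the Boolean domain. We then give two algorithms for fixed finite domains. The first yields a dichotomy: either every learner needs $\Omega(n^r)$ queries, or a polynomial-time learner uses $O(n^{r-\delta})$ for some $\delta>0$. The second learns every language that embeds in a finite group, including 1-in-3-SAT, in polynomial time with $O(n\log n)$ queries.

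## 1 Introduction

Constraint programming requires a model, and many users can recognize a wrong assignment without being able to write one. Interactive constraint acquisition builds the model for them by asking them to classify complete or partial assignments.

Tsouros and Stergiou [23] identify two bottlenecks of this process, the number of queries and the cpu time needed to generate them, and they attack both. Their work also exposes a tension. Generating complete examples is NP-hard, and cutting the search short causes premature convergence. Their heuristic $\mathit{max}_B$ relieves this by generating partial examples. However, they prove that QuAcq and MQuAcq with partial examples do not use an optimal number of queries, even for the language $\{=\}$.

This loss concerns particular algorithms, and a better generator might avoid it. We therefore ask whether the two bottlenecks can always be removed together. That is, can a polynomial-time learner come close to the number of queries used by a learner with an unlimited solver?

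We show that it cannot, and that the solver can account for almost the entire saving over testing the candidates one at a time. We then identify savings that survive without a solver. The results are summarized below, where $n$ is the number of variables and $r$ the arity.

| Language | Queries with a solver | Queries in polynomial time | Assumption | Theorem |
|---|---|---|---|---|
| $\{\neq,\ x_1+\dots+x_{r-1}=x_r\}$, $r\ge3$ | $O(n^2\log n)$ | not $O(n^{r-\varepsilon})$ | NP ≠ RP | 1 |
| an integer language for each $\varepsilon$, $r\ge2$ | $O(n\log n)$ | not $O(n^{r-\varepsilon})$ | ETH | 2 |
| a Boolean language, $r\ge4$ | $O(n^3\log n)$ | $n^{\Omega(r)}$ | random 3-SAT | 3 |
| a fixed-domain language for each $\varepsilon$, $r\ge4$ | $O(n^3\log n)$ | not $O(n^{r-\varepsilon})$ | random 3-SAT | 3 |
| any fixed-domain language learnable with $o(n^r)$ queries | $o(n^r)$ | $O(n^{r-\delta})$ | none | 4 |
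| any language embedded in a finite group | $O(n\log n)$ | $O(n\log n)$ | none | 5 |

Section 2 reviews related work and Section 3 gives background. Section 4 proves the lower bounds. Sections 5 and 6 present the algorithms. Section 7 discusses the results and Section 8 concludes.

## 2 Related Work

QuAcq [5] introduced partial queries, and MQuAcq [23] learns several constraints from each negative example. The cost of query generation has been addressed by time-bounded generators [1], by $\mathit{max}_B$ [23], and by growing the set of variables gradually [22]. FastCA [2] gives up search altogether and spends a number of queries linear in the size of the bias. Our lower bounds show that, for some languages, no polynomial-time learner does much better than this.

The closest theoretical work is that of Bessiere, Carbonnel and Katsirelos [4]. They bound the number of queries below by the non-redundancy of the language, and above by its chain length times $\log n$. These parameters have since been studied extensively [7, 8]. Low-degree polynomials [19] and algebraic embeddings [21] give upper bounds on them. Carbonnel [9] characterized the languages of non-redundancy $\Theta(n^r)$, and Section 5 uses his criterion and his application of Erdős's box theorem. These bounds do not account for the time needed to generate queries. To our knowledge, no separation between polynomial-time and unrestricted learners was known in this model.

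Gaps between information and computation are known in other learning models. Daniely, Linial and Shalev-Shwartz [10] derived one for sample complexity from the hardness of refuting random formulas, and we use the same kind of assumption in Section 4.4. Our other reductions rest on Zuckerman's theorem on colouring [24] and on the agreement-testing approach of Dinur and Manurangsi [12].

## 3 Background

### 3.1 Vocabulary and Constraint Networks

A *vocabulary* consists of a set $X$ of $n\ge2$ variables and an explicitly listed finite domain $D(x)\subset\mathbb Z$ for each variable. A *language* $\Gamma$ is a fixed finite set of relations, each decidable in polynomial time. Its *arity* $r$ is the largest arity of its relations. A language *over a fixed domain* $D$ is used only with vocabularies in which every domain is $D$. Constants in asymptotic notation may depend on $\Gamma$ and on this fixed domain.

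The *bias* $B$ contains all applications of relations of $\Gamma$ to tuples of distinct variables, so $|B|=\Theta(n^r)$. An assignment $e_Y$ on $Y\subseteq X$ *violates* a constraint if $Y$ contains its scope and the assigned tuple is not in its relation. We write $\kappa_B(e_Y)$ for the set of constraints violated by $e_Y$.

A *partial solution* of a network $C\subseteq B$ is an assignment violating no member of $C$. It need not extend to a solution. The set of solutions is $sol(C)$, and $C$ *implies* a constraint if all its solutions satisfy it. A network is *normalized* if no two of its constraints have the same set of variables.

### 3.2 Interactive Learning

The user has a target $C_T\subseteq B$. The query ASK($e_Y$) is positive exactly when $e_Y$ is a partial solution of $C_T$. A *learner* receives the vocabulary and must output a network with solution set $sol(C_T)$. A randomized learner must succeed with probability at least $2/3$ on each target. A learner is *efficient* if its running time is polynomial in the size of the vocabulary. Time and queries are measured in the worst case.

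Our algorithms are deterministic and handle every target. Our lower bounds hold even if the target is promised to be satisfiable and normalized.

We use two routines.

*Close(S)* takes a set of at most $r$ variables. It groups the assignments on $S$ by the value of $\kappa_B$. There are $O(1)$ groups and the answer is constant on each, so $O(1)$ queries classify all assignments on $S$. It returns every constraint with scope inside $S$ that accepts all the positive ones. These constraints are implied by $C_T$, and they include every target constraint with scope inside $S$.

*Explain(e)* takes a negative example. It calls *FindScope* [5, 23], which uses $O(\log n)$ queries to find a set $S$ of at most $r$ variables with $e_S$ negative. It returns *Close(S)*, which includes a target constraint violated by $e$.

Both routines take polynomial time. Calling *Close* on every scope gives an efficient learner with $O(n^r)$ queries.

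A *chain* is a sequence of constraints of $B$ in which none is implied by its predecessors. The following bound is from [4]. We recall its proof because our domains may be part of the input.

**Proposition 1.** *If all chains have length at most $\ell$, then $O(\ell\log n)$ queries suffice. The learner runs in polynomial time given an NP oracle.*

*Proof.* Start with $C_L=\emptyset$ and $U=B$. While some solution $e$ of $C_L$ violates a member of $U$, ask it. If it is positive, remove $\kappa_B(e)$ from $U$. Otherwise add *Explain(e)* to $C_L$. At the end,
$$sol(C_L)\subseteq sol(U)\subseteq sol(C_T)\subseteq sol(C_L).$$
For each negative example, pick a violated constraint that was added. These form a chain. For each positive example, pick a constraint that was removed. These form a chain in reverse order. ∎

**Lemma 1** (the rank argument of [19]). *If every constraint of $B$ is the common zero set of some functions from one vector space of dimension $L$, then chains have length at most $L$.*

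*Proof.* Each constraint of a chain has a defining function outside the span of the functions defining its predecessors. ∎

**Example 1.** Let $\Gamma=\{\neq,\ x_1+\dots+x_{r-1}=x_r\}$. The functions $x_i$ and the indicators of $x_i=x_j$ span a suitable space of dimension $O(n^2)$. Hence $O(n^2\log n)$ queries suffice, whatever $r$ is. Adding the quadratic monomials gives the same bound for $\{\neq,\ |x_1-x_2|=|x_3-x_4|\}$, which is part of the language used for Golomb rulers in [23].

## 4 Lower Bounds for Efficient Learners

### 4.1 From convergence to large partial solutions

To converge, a learner must rule out the false candidates by positive queries. This is the teaching-set argument of [17]. We use it as a reduction: if there are few queries, one of them is a large partial solution, and such an assignment can be hard to find.

Let $C,H\subseteq B$ with $H\ne\emptyset$. Call $(C,H)$ *open* if, for every $h\in H$, the network $C\cup\{h\}$ is normalized and satisfiable, and $C$ does not imply $h$.

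**Lemma 2.** *Suppose that $\Gamma$ has an efficient learner using at most $q=q(n)\geq 1$ queries. Then there is a polynomial-time procedure Probe that, given a vocabulary, $C$ and $H$, always returns a partial solution $e_Y$ of $C$. If $(C,H)$ is open, then with probability at least $1/6$ this assignment violates at least $|H|/(6q)$ members of $H$. If the learner is deterministic, so is Probe.*

*Proof.* Simulate the learner with target $C$, stopping it if it exceeds its time or query bound. Return the positive query that violates most members of $H$, or the empty assignment if there is none.

Suppose that $(C,H)$ is open. Let $H'$ be the set of members of $H$ violated by some positive query. If $h\notin H'$, then the run with target $C\cup\{h\}$ and the same random bits receives the same answers. Its output is therefore wrong for at least one of the two targets. Thus $\Pr[h\notin H']\le2/3$, and $\mathbb E|H'|\ge|H|/3$.

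It follows that $|H'|\ge|H|/6$ with probability at least $1/6$. In that event, one of the at most $q$ positive queries violates at least $|H|/(6q)$ members of $H$. ∎

Suppose that $H$ has $\Omega(n^r)$ members with distinct scopes of size $r$, and that $q=O(n^{r-\varepsilon})$. Since $e_Y$ violates at most $|Y|^r$ of them, a successful run gives
$$|Y|=\Omega(n^{\varepsilon/r}).\tag{1}$$

### 4.2 Arithmetic languages

Zuckerman [24] proved that, for every $\beta>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within $N^{1-\beta}$.

**Theorem 1.** *Let $R$ be a relation of arity $r\ge3$ that accepts some tuple of distinct integers and rejects another. If $\{\neq,R\}$ has an efficient learner using $O(n^{r-\varepsilon})$ queries for some $\varepsilon>0$, then NP = RP. If the learner is deterministic, then P = NP.*

*Proof.* Assume $\varepsilon\le1$ and put $\beta=\varepsilon/(4r)$. Given a graph on $N$ vertices, let $k=\lceil N^\beta\rceil$. The domain consists of the at most $2r$ integers in the two tuples, together with $k$ other integers.

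For an induced subgraph on $n\ge\sqrt N$ vertices, let $C$ put $\neq$ on each edge. Let $H$ contain one $R$-constraint on each set of $r$ vertices. If the graph is $k$-colourable, then $(C,H)$ is open. Indeed, we can colour it with the $k$ other integers and then overwrite the scope of $h$ with either tuple.

Run *Probe* $N$ times and keep the largest set $Y$. The returned assignment properly colours $Y$ with at most $k+2r$ colours. Use a fresh palette for it, remove $Y$, and repeat. When fewer than $\sqrt N$ vertices remain, or no progress is made, give each remaining vertex its own colour.

If the graph is $k$-colourable, then by (1) all rounds remove $\Omega(N^{2\beta})$ vertices each, except with probability at most $N(5/6)^N$. The number of colours is then $O(N^{1-\beta})$. If the graph is not $k$-colourable, any proper colouring is within a factor $N^{1-\beta}$ of the optimum.

We have approximated the chromatic number within $O(N^{1-\beta})$. Hence NP ⊆ BPP, which implies NP = RP. A deterministic learner gives P = NP. ∎

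The theorem applies to both languages of Example 1.

### 4.3 The widest gap

We now reduce the number of queries with a solver to $O(n\log n)$, and also cover binary languages.

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ [18]. For randomized learners we assume its randomized version. We also use the quasi-linear PCP theorem [11]. For some constant $\rho>0$, it transforms such a formula in polynomial time into a 3-CNF formula $\varphi$ with $M$ clauses, where $N\le M\le N\log^{O(1)}N$. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates at least $\rho M$ clauses of $\varphi$.

Assigning values to large blocks of clauses and analysing their agreement graph is the approach of [12]. We additionally need a language with short chains and a bound on all partial solutions. We obtain both by taking sets of blocks as variables and counting cliques.

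**Theorem 2.** *Assume ETH. For every $r\ge2$ and $\varepsilon>0$ there is a language of arity $r$ that can be learned with $O(n\log n)$ queries, but has no efficient learner using $O(n^{r-\varepsilon})$ queries.*

*Proof.* *The language.* Fix an integer $t>3r/\varepsilon$. Read an integer $z$ as $t+1$ components, where $z[i]$, for $0\le i\le t$, is formed by the binary digits of $|z|$ in positions congruent to $i$ modulo $t+1$. The language contains:

- every binary relation that is a conjunction of equalities $x[i]=y[j]$ with $1\le i,j\le t$;
- the parity relation "$x_1[0]+\dots+x_r[0]$ is even".

In a chain, each constraint of the first kind merges at least two classes among the $tn$ components. The parity constraints of a chain are linearly independent modulo 2. So chains have length at most $(t+1)n$, and Proposition 1 gives the upper bound.

*The blocks.* Take $\varphi$ as above, with $N$ large, and call its variables *atoms*. Let $g$ be the largest power of two with $g^{16t}\le M$. Let $F$ be the field with $m=g^{8t}$ elements, and fix $A\subseteq F$ of size $m/g$. Label the clauses by pairs $(a,b)\in F^2$, using each label at most $2M/m^2$ times. For $x\in F$, *block* $x$ consists of the clauses whose label satisfies $ax+b\in A$.

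Each block has at most $2M/g$ clauses. For a uniform label, the events $ax+b\in A$ are pairwise independent and have probability $1/g$. Chebyshev's inequality therefore gives
$$\text{any $s$ distinct blocks cover all but at most $2Mg/s$ clauses.}\tag{2}$$

*The network.* Create one variable for each set of $t$ blocks, so that $n=\binom mt$. In a value of this variable, component $0$ is an arbitrary bit. Component $i\ge1$ encodes an assignment to the atoms of the $i$-th block that satisfies its clauses. The domain contains those values whose $t$ assignments agree on common atoms.

The vocabulary can be built in time $2^{O(M/g)}M^{O(1)}=2^{o(N)}$. If some domain is empty, then $\varphi$ is unsatisfiable and we stop.

For any two variables that share blocks, $C$ has one constraint equating their components for those blocks. Let $H$ contain a parity constraint on each $r$-set that is not a scope in $C$. Then $|H|=\Omega(n^r)$, even for $r=2$, because almost all pairs of $t$-sets are disjoint. If $\varphi$ is satisfiable, then $(C,H)$ is open, since component $0$ is free.

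*The unsatisfiable case.* Suppose that $\varphi$ is unsatisfiable, and let $e_Y$ be a partial solution of $C$. We show that $|Y|\le4^tm^3$.

Each block $x$ occurring in $Y$ receives a single assignment $\sigma_x$. Form a graph $G$ on these blocks, joining $x$ and $y$ when $\sigma_x$ and $\sigma_y$ agree on common atoms. Every member of $Y$ is a $t$-clique of $G$.

Call two vertices *close* if they have at least $g^6$ common neighbours. A clause containing an atom on which $\sigma_x$ and $\sigma_y$ disagree belongs to no common neighbour of $x$ and $y$. By (2), a close pair has at most $2M/g^5$ such clauses.

Suppose that $g^2$ vertices are pairwise close. Give each atom the value from any of their assignments that defines it, and an arbitrary value if none does. A violated clause is either outside all these blocks or contains an atom of disagreement. The number of violated clauses is thus at most
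$$\frac{2M}{g}+\binom{g^2}{2}\frac{2M}{g^5}\le\frac{3M}{g}<\rho M,$$
a contradiction. By Turán's theorem, any $d\ge2g^2$ vertices therefore contain at least $d^2/(4g^2)$ pairs that are not close.

Let an induced subgraph $G[W]$ have minimum degree $d\ge2g^2$. Counting its paths of length two whose ends are not close gives
$$|W|\,\frac{d^2}{4g^2}\le g^6\,\frac{|W|^2}{2}.$$
Hence every nonempty $G[W]$ has a vertex of degree at most $2g^4\sqrt{|W|}$.

We claim that $G[W]$ has at most $(4g^8)^j|W|^2$ cliques of size $j$. This is clear for $j=1$. For larger $j$, repeatedly delete a vertex of minimum degree, and count each clique at its first deleted vertex. Applying induction to the remaining neighbours of that vertex bounds the total by
$$|W|\,(4g^8)^{j-1}\bigl(2g^4\sqrt{|W|}\bigr)^2=(4g^8)^j|W|^2.$$
Consequently $|Y|\le(4g^8)^tm^2=4^tm^3$.

*Conclusion.* Suppose that an efficient learner uses $O(n^{r-\varepsilon})$ queries. If $\varphi$ is satisfiable, a successful run of *Probe* gives $|Y|=\Omega(m^{t\varepsilon/r})$, which exceeds $4^tm^3$ for large $N$. Eight runs thus decide satisfiability with error below $1/4$ in time $2^{o(N)}$. There is no error if the learner is deterministic. ∎

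### 4.4 Fixed domains

The preceding reductions use growing domains. For fixed domains we use an average-case assumption.

Let $P:\{0,1\}^k\to\{0,1\}$ be non-constant, with $k\ge2$. A *random $P$-constraint* applies $P$ to a uniform tuple of $k$ distinct atoms out of $N$, with independent uniform signs.

**Hypothesis R($P$).** There is $\mu\in(0,1]$ such that no randomized polynomial-time algorithm does both of the following:

- accept every satisfiable $P$-formula with probability at least $3/4$;
- accept a formula of $\lceil N^{1+\mu}\rceil$ independent random $P$-constraints with probability $o(1)$.

For $P=x_1\vee x_2\vee x_3$ this is the random 3-SAT assumption of [10], needed here for just one $\mu>0$. Known polynomial-time refutation algorithms require about $N^{3/2}$ clauses [16]. Another standard candidate is $x_1\oplus x_2\oplus x_3\oplus x_4x_5$. Sum-of-squares lower bounds support both [20]. These predicates have degrees 3 and 2 over $\mathbb F_2$.

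**Theorem 3.** *Assume R($P$), where $P$ has arity $k$ and degree $d$ over $\mathbb F_2$. There is $\eta>0$ such that the following hold for every $r>k$.*

*(a) Some Boolean language of arity $r$ can be learned with $O(n^d\log n)$ queries, but has no efficient learner using $O(n^{\eta r})$ queries.*

*(b) For every $\varepsilon>0$, some language of arity $r$ over a fixed domain can be learned with $O(n^d\log n)$ queries, but has no efficient learner using $O(n^{r-\varepsilon})$ queries.*

*Proof.* Define $\Gamma_t$ over the domain $\{0,1\}^{t+1}$, with bits numbered from $0$. It contains all relations of arity at most $k$ defined by systems of equations of degree at most $d$ over $\mathbb F_2$ in the bits. It also contains the $r$-ary relation stating that the bits numbered $0$ have even sum. Lemma 1 and Proposition 1 give the upper bounds. Constraints of arity at most $k$ on the same variables can be merged into one, so the networks below can be taken normalized.

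Put $\theta=\mu/(2k)$ and $u=\lceil N^{1-\theta}\rceil$. For large $N$, a fixed assignment on $u$ atoms violates a random constraint with probability at least $2^{-k}(u/2N)^k\ge4^{-k}N^{-\mu/2}$. The probability that a random formula has a partial solution on $u$ atoms is therefore at most
$$3^N\exp(-4^{-k}N^{1+\mu/2})=o(1).\tag{3}$$

(a) Use $\Gamma_0$ and $\eta=\theta/2$. The variables are the $N$ atoms and one extra variable $z$. Let $C$ be the formula, and let $H$ contain a parity constraint on each set consisting of $z$ and $r-1$ atoms.

If the formula is satisfiable, then $(C,H)$ is open. A learner using $O(n^{\eta r})$ queries lets *Probe* violate $\Omega(N^{r-1-\eta r})$ members of $H$. This exceeds $u^{r-1}$ for large $N$, since $\eta r<\theta(r-1)$. By (3), a random formula has such a partial solution with probability $o(1)$. Accepting when one of eight runs finds one contradicts R($P$).

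(b) Fix integers $j>r/\varepsilon$ and $t\ge(j+1)/\theta$. Use $\Gamma_t$ with $n=N^j$ variables. Label bits $1,\dots,t$ of every variable with independent uniform atoms. The network $C$ equates any two bits with the same label. It also imposes each constraint of the formula on every tuple of bits carrying its atoms. Let $H$ contain a parity constraint on each $r$-set.

If the formula is satisfiable, then $(C,H)$ is open. By (1), a learner using $O(n^{r-\varepsilon})$ queries lets *Probe* assign at least $N$ variables when $N$ is large.

Now fix a set of fewer than $u$ atoms. A given variable has all its labels in this set with probability at most $N^{-\theta t}\le1/(nN)$. The probability that some $N$ variables carry fewer than $u$ distinct labels is thus at most
$$2^N\binom nN(nN)^{-N}=o(1).$$
A partial solution of $C$ induces a partial solution of the formula on the labels it carries. By (3), for a random formula $C$ has a partial solution on $N$ variables with probability $o(1)$. Eight runs again contradict R($P$). ∎

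## 5 Efficient Acquisition over a Fixed Domain

In Theorem 3(b) the domain depends on $\varepsilon$. We now show that this is necessary. Throughout this section, $\Gamma$ has arity $r\ge2$ and a fixed domain $D$.

A *corner* of an $r$-ary relation $R$ is a product $\{a_1,b_1\}\times\dots\times\{a_r,b_r\}\subseteq D^r$, with $a_i\ne b_i$, in which $(a_1,\dots,a_r)$ is the only tuple outside $R$. We call $\Gamma$ *corner-free* if none of its $r$-ary relations has a corner. This is a restatement of the criterion in [9].

For $u,v\in X^r$ and $J\subseteq\{1,\dots,r\}$, let $m_J(u,v)$ be the tuple with entry $v_i$ for $i\in J$ and entry $u_i$ otherwise.

### 5.1 BoxAcq description

Let $\Gamma$ be corner-free. The algorithm keeps a learned network $C_L$ and a set $U$ of unrefuted constraints. It saturates $C_L$ with the *box rule*: if $u$ and $v$ consist of $2r$ distinct variables, and $R(m_J(u,v))\in C_L$ for all $J\neq\emptyset$, add $R(u)$.

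The main ingredient is the generator *BoxGen*, constructed in Proposition 2. Given many candidates, it either proves one of them implied or finds a partial solution that violates polynomially many of them. The constant $\delta>0$ is fixed there. For $n$ below a suitable constant, the while loop is skipped.

```
Algorithm 1: BoxAcq
1  C_L ← ∅;  U ← B
2  while some r-ary R has at least n^(r−δ) constraints in U \ C_L do
3      let H be these constraints, and call BoxGen(C_L, H)
4      if it returns an implied constraint h then add h to C_L
5      else if its example e is positive then U ← U \ κ_B(e)
6      else C_L ← C_L ∪ Explain(e)
7      saturate C_L with the box rule
8  for each c in U \ C_L do C_L ← C_L ∪ Close(scope(c))
9  return C_L
```

### 5.2 Analysis

**Lemma 3.** *Let $R$ have no corner, and let a complete assignment $s$ map $u$ outside $R$. For every $v\in X^r$ there is $J\neq\emptyset$ such that $s$ maps $m_J(u,v)$ outside $R$.*

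*Proof.* If $s(u_i)=s(v_i)$ for some $i$, take $J=\{i\}$. Otherwise, failure of the statement would make $\prod_i\{s(u_i),s(v_i)\}$ a corner. ∎

The next lemma is only a tool, and we claim no novelty for it. It combines the subgraph removal method of Boppana and Halldórsson [6] with the Erdős–Hajnal argument for iterated blow-ups [14]. We give the proof because we need a deterministic algorithm.

**Lemma 4.** *For $r\ge2$ and $0<c\le1$ there are $\gamma>0$ and a deterministic polynomial-time algorithm with the following property. Given an $r$-uniform hypergraph on $m$ vertices, with $m$ large, that has an independent set of size at least $cm$, it finds one of size at least $m^\gamma$.*

*Proof.* To *split* a vertex, replace it by $r$ twins, copy each edge through it once for each twin, and add the edge formed by the twins. Splitting every vertex multiplies the number of vertices by $r$ and the independence number by at most $r-1$.

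Hence there is a fixed sequence $F_0,\dots,F_L$, starting with a single vertex and proceeding by single splits, in which $F_L$ has independence number at most $(c/2)|F_L|$. Here $|F_i|$ counts vertices. Any two vertices of $F_i$ lie in a common edge, so every homomorphism from $F_i$ to an $r$-uniform hypergraph is injective.

Delete the vertices of disjoint copies of $F_L$ from the input until no copy remains. This deletes at most $cm/2$ vertices of the large independent set. So the remaining set $W$ has size $w\ge cm/2$.

Put $b_0=0$, $b_{i+1}=r(b_i+1)$, $\gamma=1/(2b_L)$ and $t=\lceil m^\gamma\rceil$. For $i<L$, let $v$ be the vertex of $F_i$ that is split next. For each map $\psi$ from the other vertices of $F_i$ to $W$, let $W_\psi\subseteq W$ be the set of images of $v$ that complete $\psi$ to a homomorphism. There are polynomially many sets $W_\psi$.

In each $W_\psi$ of size at least $2t$, select vertices independently with probability $2t/|W_\psi|$ and delete one vertex from each selected edge. The method of conditional expectations makes this deterministic. It gives an independent set of size at least
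$$2t-e(W_\psi)\,(2t/|W_\psi|)^r,$$
where $e(\cdot)$ counts induced edges. Suppose that none of these sets has size at least $t$. Then every $W_\psi$, including those of size below $2t$, satisfies
$$e(W_\psi)\ge(|W_\psi|/2t)^r-1.$$

Let $\tau_iw^{|F_i|}$ be the number of homomorphisms from $F_i$ into $W$, so that $\tau_0=1$. At step $i$ the average size of $W_\psi$ is $\tau_iw$, and $F_{i+1}$ has at least $\sum_\psi e(W_\psi)$ homomorphisms. Convexity gives
$$\tau_{i+1}\ge(\tau_i/4t)^r\qquad\text{whenever }\tau_iw\ge4t.$$
For large $m$ we have $(4t)^{b_L}\le w$, because the left side is $O(\sqrt m)$. Induction now yields $\tau_i\ge(4t)^{-b_i}$ for all $i\le L$. In particular $W$ contains a copy of $F_L$, a contradiction. ∎

Take $\gamma$ from Lemma 4 with $c=2^{-r-1}/|D|$, and put $\delta=\min\{2^{-r-1},\gamma/3\}$.

**Proposition 2.** *Let $n$ be large and $C_L\subseteq B$. Let $H$ be a set of at least $n^{r-\delta}$ constraints with the same $r$-ary relation $R$, which has no corner. In deterministic polynomial time, a procedure BoxGen finds either a member of $H$ implied by $C_L$, or a partial solution of $C_L$ violating at least $n^\delta$ members of $H$.*

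*Proof.* Identify $H$ with a subset of $X^r$, of density $p\ge n^{-\delta}$. Applying Cauchy–Schwarz once per coordinate shows that at least $p^{2^r}n^{2r}\ge n^{2r-1/2}$ pairs $(u,v)$ have $m_J(u,v)\in H$ for all $J$. By enumeration we find $u\in H$ for which
$$V=\{v\in X^r: m_J(u,v)\in H\text{ for all }J\}$$
has size at least $n^{r-1/2}$.

A *line in direction $i$* is a maximal subset of $V$ whose tuples agree outside position $i$. Consider a set $J$, an index $i\in J$, and a line in direction $i$. As $v$ runs along the line, $m_J(u,v)$ has fixed variables in the positions other than $i$. Call their set $Z$. Its $i$-th entry runs through a set $W$ of the same size as the line. Tuples of $H$ have distinct entries, so $W\cap Z=\emptyset$.

*BoxGen* tries every such $J$, $i$ and line, and every assignment $f$ on $Z\cup W$ that is constant on $W$. There are polynomially many trials. In each trial it forms the hypergraph on $W$ whose edges are the $r$-sets $T$ such that $f_{Z\cup T}$ violates $C_L$. It runs the algorithm of Lemma 4. If this gives a set $T$ for which $f_{Z\cup T}$ is a partial solution violating at least $n^\delta$ members of $H$, it returns that assignment. If all trials fail, it returns $R(u)$.

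We must show that some trial succeeds whenever a solution $s$ of $C_L$ violates $R(u)$. By Lemma 3, there is $J\neq\emptyset$ such that $s$ violates $R(m_J(u,v))$ for at least $2^{-r}|V|$ tuples $v\in V$. Call these tuples *good*, and fix $i\in J$.

There are at most $n^{r-1}$ lines in direction $i$. Those with fewer than $2^{-r-2}\sqrt n$ tuples contain at most $2^{-r-2}|V|$ tuples in total. Those with a good fraction below $2^{-r-1}$ contain at most $2^{-r-1}|V|$ good tuples. So some line has at least $2^{-r-2}\sqrt n\ge n^{1/3}$ tuples and a good fraction of at least $2^{-r-1}$.

For this line there are a value $a\in D$ and a set $I\subseteq W$ with $|I|\ge c|W|$, such that every variable of $I$ comes from a good tuple and has value $a$ in $s$. Consider the trial in which $f$ agrees with $s$ on $Z$ and equals $a$ on $W$. All the constraints $R(m_J(u,v))$ along the line receive the same tuple of values, so $f$ violates all of them. The set $I$ is independent, because $f_{Z\cup I}$ is a restriction of $s$.

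Lemma 4 therefore returns an independent set $T$ with $|T|\ge n^{\gamma/3}\ge\max\{r,n^\delta\}$. A constraint of $C_L$ has at most $r$ variables in $T$. If $f_{Z\cup T}$ violated it, then $T$ would contain an edge. Hence $f_{Z\cup T}$ is a partial solution, and it violates at least $|T|$ members of $H$. ∎

**Theorem 4.** *Let $\Gamma$ have arity $r\ge2$ and a fixed domain. If $\Gamma$ is corner-free, then BoxAcq learns it in polynomial time with $O(n^{r-\delta})$ queries, where $\delta>0$ depends only on $r$ and $|D|$. Otherwise every learner, efficient or not, needs $\Omega(n^r)$ queries.*

*Proof.* *Soundness.* Every constraint added to $C_L$ is implied by $C_T$, by the properties of *Close*, Proposition 2 and Lemma 3.

*Completeness.* No target constraint ever leaves $U$. After line 8, all of them are in $C_L$.

*Complexity.* Each iteration enlarges $C_L$ or shrinks $U$, so the running time is polynomial. Each positive example in line 5 removes at least $n^\delta$ candidates, so there are $O(n^{r-\delta})$ of them. Line 8 handles $O(n^{r-\delta})$ constraints of arity $r$ and $O(n^{r-1})$ others.

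For each negative example, pick a violated target constraint returned by *Explain*. It was not in $C_L$ when the example was generated, so the picks are distinct. At most $O(n^{r-1})$ of them have arity below $r$.

View the picks with a given $r$-ary relation as an $r$-partite hypergraph on $r$ copies of $X$. It has no complete $r$-partite subhypergraph with two vertices per part. Indeed, such a subhypergraph would involve $2r$ distinct variables, and its last pick would already have been added by the box rule. By Erdős's theorem [13], an $r$-uniform hypergraph on $O(n)$ vertices without this subhypergraph has $O(n^{r-2^{1-r}})$ edges. The negative examples thus cost $O(n^{r-2^{1-r}}\log n)=O(n^{r-\delta})$ queries.

*Lower bound.* Suppose that $R$ has a corner. As in [9], take $r$ disjoint groups of $\lfloor n/r\rfloor$ variables, and consider the $R$-constraints whose $i$-th variable is in group $i$ for each $i$. Giving group $i$ the value $b_i$ satisfies all of them. Changing the scope of one constraint to $(a_1,\dots,a_r)$ violates that constraint alone.

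Their subsets are therefore $2^{\lfloor n/r\rfloor^r}$ satisfiable normalized targets with distinct solution sets. For fixed random bits, a learner with $q$ queries has at most $2^q$ outputs. Hence $2^q\ge\frac23\,2^{\lfloor n/r\rfloor^r}$. ∎

## 6 Exploiting Partial Queries for Group Languages

For an important class, partial examples remove the need for a solver altogether.

Following [21, 7], a language over a fixed domain $D$ *embeds in a finite group* $G$ if $D$ can be identified with a subset of $G$ so that each $k$-ary relation $R$ equals $\hat R\cap D^k$, for some coset $\hat R$ of a subgroup of $G^k$. For example, 1-in-3-SAT is the restriction of $x+y+z=1$ over $\mathbb Z_3$ to $\{0,1\}$.

Write $\hat C$ for the network over $G$ obtained by replacing each $R$ with $\hat R$. Satisfiability of coset constraints over a fixed finite group is decidable in polynomial time [15]. This remains true when some variables are fixed, since singletons are cosets. Our generator solves $\hat C_L$ and leaves unassigned every variable whose value falls outside $D$.

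**Theorem 5.** *If $\Gamma$ embeds in a finite group, then it has a deterministic efficient learner using $O((1+\min\{|C_T|,n\})\log n)$ queries, including those needed to prove convergence.*

*Proof.* Start with $C_L=\emptyset$ and $U=B$. Call a constraint of $U$, with $k$-ary relation $R$, *live* if some solution of $\hat C_L$ gives its scope a tuple of $D^k\setminus R$. This can be tested in polynomial time. If no constraint is live, then $sol(C_L)\subseteq sol(U)\subseteq sol(C_T)$, and we stop.

Otherwise, the solutions of $\hat C_L$ form a coset in $G^X$. A uniform solution projects uniformly onto the feasible tuples of any scope. After the values outside $D$ are erased, it thus violates each live constraint with probability at least $|G|^{-r}$.

Projections remain uniform when some variables are fixed, so the conditional probabilities can be computed by satisfiability tests. The method of conditional expectations therefore finds a solution $\hat s$ whose erased version $e$ violates at least a fraction $|G|^{-r}$ of the live constraints. By the definition of an embedding, $e$ is a partial solution of $C_L$.

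Ask $e$. If it is positive, remove $\kappa_B(e)$ from $U$. The set of live constraints never grows, so this happens $O(\log n)$ times.

If it is negative, add *Explain(e)* to $C_L$. This keeps $C_L$ implied by $C_T$ and adds a new target constraint. It also excludes $\hat s$, so the solution set of $\hat C_L$ becomes empty or a coset of at most half the size. This happens at most $\min\{|C_T|,\ n\log_2|G|+1\}$ times, at a cost of $O(\log n)$ queries each. ∎

For 1-in-3-SAT the bound $O(n\log n)$ is optimal. The partitions of $3\lfloor n/3\rfloor$ variables into triples give $2^{\Omega(n\log n)}$ targets with distinct solution sets.

## 7 Discussion

### 7.1 On cutoffs and premature convergence

An acquisition system that makes polynomially many solver calls, each with a polynomial cutoff, runs in polynomial time. Consider such a system on a language of Theorem 1. Unless NP = RP, it either exceeds every bound $O(n^{r-\varepsilon})$ on the number of queries, or fails to learn some satisfiable normalized target. No variable or value ordering heuristic removes this choice in the worst case.

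Theorem 5 shows that partial examples are not themselves the cause. It covers the language $\{=\}$, on which [23] observed the loss of optimality, as well as languages for which finding a complete solution is NP-hard.

### 7.2 On the role of the domain

With a solver, every corner-free language can be learned with $O(n^{r-2^{1-r}}\log n)$ queries, since a chain contains no box. This exponent does not depend on the domain.

Without a solver the saving in the exponent is still positive, by Theorem 4. Under the random 3-SAT assumption, for $r\ge4$, Theorem 3(b) shows that the guaranteed saving must tend to zero as the domain grows. When domains are part of the input it disappears already for $\{\neq,\ x+y=z\}$, by Theorem 1.

### 7.3 On the limits of the results

All our bounds concern the worst case and do not predict behaviour on typical benchmarks. BoxAcq has a small $\delta$ and a running time of high degree, so it serves as a classification result rather than a practical system. We do not know whether Theorem 3 can be derived from a worst-case assumption.

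## 8 Conclusion

Under standard hardness assumptions, the two bottlenecks of constraint acquisition cannot in general be removed together. There are languages that a solver-based system learns with $O(n\log n)$ queries, while every polynomial-time system needs almost as many queries as there are candidates. Over a fixed domain, a polynomial saving is efficiently achievable whenever any asymptotic saving is possible, and group languages need only $O(n\log n)$ queries.

A natural next step is to decide whether every fixed-domain language with linear chain length has an efficient learner with a near-linear number of queries.
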